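# Minimax Sample Complexity of Robust Constrained Average Cost MDPs, With and Without Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to find an $\epsilon$-feasible and $\epsilon$-optimal policy in a robust constrained average-cost Markov decision process. Satheesh et al. (2025) give $\tilde O(\epsilon^{-6})$, or $\tilde O(\epsilon^{-4})$ under slackness, subject to a performance-gap assumption. We remove both assumptions and obtain the optimal rate. With $S$ states, $A$ actions and mixing parameter $H$, a polynomial-time algorithm uses $\tilde O(SAH/\epsilon^2)$ samples for contamination and total variation uncertainty, and $\tilde O(SAH^2/\epsilon^2)$ for Wasserstein uncertainty. The number of constraints enters only logarithmically, and we prove matching lower bounds. This algorithm's policy uses memory. If the policy must be stationary, the minimax rate for contamination and total variation becomes $\tilde\Theta(S^2AH/\epsilon^2)$, already with one constraint.

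## 1 Introduction

A controller trained in a simulator is deployed under dynamics that differ from the simulated ones, and it often has to respect safety or resource limits over a long period. Robust constrained Markov decision processes (RCMDPs) with the average-cost criterion model this situation. The objective and each constraint are evaluated under their own worst-case dynamics, while samples come only from the nominal model.

Satheesh et al. (2025) introduced this problem and proposed a primal-only actor-critic method. Their main theorem gives an $\epsilon$-feasible and $\epsilon$-optimal stationary policy from $\tilde O(\epsilon^{-6})$ samples. If the optimal policy satisfies every constraint with slack $\zeta$, the bound is $\tilde O(\epsilon^{-4}\zeta^{-2})$. Both bounds require ergodicity and an assumption that bounds robust performance gaps by nominal advantages (their Assumption 3). They ask whether the assumptions can be weakened and whether the gap to unconstrained robust learning can be closed.

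We show that the gap in $\epsilon$ can be closed. Whether constraints also raise the dependence on the number of states turns on whether the policy may use memory.

**Challenges and Contributions.** The problem is nonconvex over stationary policies. A policy with memory can avoid this by reweighting the costs in response to what it has incurred. However, nature then influences the weights, so one data set must be accurate for all weightings at once. A direct union bound loses a factor equal to the number of constraints or of states. We avoid this loss by chaining, using a variance bound for differences of robust value functions that holds against every adaptive nature.

Our contributions are the following.

- **Optimal rates with memory (Theorem 1).** A polynomial-time algorithm attains $\tilde O(SAH/\epsilon^2)$ for contamination and total variation (TV) sets, and $\tilde O(SAH^2/\epsilon^2)$ for Wasserstein sets. It competes with all history-dependent policies. For contamination and TV it needs no ergodicity assumption.
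- **Stationary policies (Theorem 2).** In the policy class of Satheesh et al., the same rates hold with one more factor of $S$. This guarantee is statistical only.
- **Lower bounds (Theorem 3).** All three rates in Theorem 1 are optimal up to logarithms. The extra factor $S$ in Theorem 2 is necessary, even with one constraint and adaptive sampling.

## 2 Related Work

### 2.1 Constrained MDPs

Without robustness, near-optimal generative-model bounds are known for discounted problems (Vaswani et al., 2022) and average-reward problems (Wei et al., 2025).

Steering a vector of average costs by changing a scalarization is the approachability method of Blackwell (1956). It was developed for Markov games by Shimkin and Shwartz (1993) and Yu et al. (2021). Our actor is an instance of this method with exponential weights (Freund and Schapire, 1997).

For non-robust multi-objective MDPs, Wang (2026) uses chaining over sparse covers to learn all scalarizations at a cost logarithmic in the number of objectives. Our critic uses the same covering idea. The additional work is to control the chain's increments under a nonlinear robust Bellman operator, in terms of $H$ rather than the much longer discount horizon.

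### 2.2 Robust RL

Finite-sample guarantees for unconstrained robust average-reward problems appear in Xu et al. (2025), Chen et al. (2025) and Lu et al. (2026). Yang et al. (2026) determine the minimax rate for TV sets in terms of the nominal and robust optimal bias spans $H_0,H_R$. We use two standard tools from model-based RL: the leave-one-out construction of Agarwal et al. (2020) and the total-variance argument of Azar et al. (2013).

### 2.3 Robust Constrained MDPs

Ma et al. (2025) and Ganguly et al. (2025) study primal methods for discounted RCMDPs. Kitamura et al. (2026) show that stationary planning in discounted RCMDPs is NP-hard even for finite rectangular uncertainty sets. Ganguly and Ghosh (2025) show that Markov policies can be suboptimal, and obtain finite-horizon sample bounds by adding the remaining budget to the state.

Our lower bound for stationary policies uses moment matching, as in the estimation of $L_1$ norms and distances (Lepski et al., 1999; Jiao et al., 2018).

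| Method | Average-cost setting | Sample complexity |
|---|---|---|
| Yang et al. (2026) | Unconstrained, TV radius $R$, small $\epsilon$ | $\tilde\Theta(SA(\min\{H_0,H_R\}+RH_R^2)/\epsilon^2)$ |
| Satheesh et al. (2025) | RCMDP, stationary | $\tilde O(\epsilon^{-6})$ |
| Satheesh et al. (2025) | RCMDP, stationary, slack $\zeta$ | $\tilde O(\epsilon^{-4}\zeta^{-2})$ |
| Theorems 1, 3 | RCMDP, memory, contamination or TV | $\tilde\Theta(SAH/\epsilon^2)$ |
| Theorems 1, 3 | RCMDP, memory, Wasserstein | $\tilde\Theta(SAH^2/\epsilon^2)$ |
| Theorems 2, 3 | RCMDP, stationary, contamination or TV | $\tilde\Theta(S^2AH/\epsilon^2)$ |
| Theorems 2, 3 | RCMDP, stationary, Wasserstein | $\tilde O(S^2AH^2/\epsilon^2)$ and $\tilde\Omega(S^2AH/\epsilon^2)$ |

*Table 1: Sample complexities with a generative model of the nominal kernel.*

## 3 Formulation

We write $pf=\sum_xp(x)f(x)$, $\mathrm{sp}\,f=\max f-\min f$, and $\|\cdot\|$ for the sup norm. The letter $C$ and the symbol $\lesssim$ refer to absolute constants.

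### 3.1 Robust Average Cost MDPs

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. The nominal kernel $P^\circ$ has unknown rows $p_{sa}$, which the learner can sample. The uncertainty set is $\mathcal P=\prod_{s,a}\mathcal U(p_{sa})$, with support function $\sigma_p(V)=\max_{q\in\mathcal U(p)}qV$. We consider three known families $\mathcal U$, all convex and compact.

**Contamination Uncertainty Set.** For $R\in(0,1)$, let $\mathcal U(p)=(1-R)p+R\,\Delta(\mathcal S)$. Then $\sigma_p(V)=(1-R)pV+R\max V$.

**Total Variation Uncertainty Set.** For $R\in(0,1)$, let $\mathcal U(p)=\{q:\frac12\|q-p\|_1\le R\}$. The maximizer moves the lowest-valued mass $R$ to a state of highest value. Hence
$$\sigma_p(V)=R\max V+\min_{\theta\in\mathbb R}\{pV+p(\theta-V)_+-R\theta\},\tag{1}$$
and the minimum is attained at the quantile $\theta_p(V)=\min\{t:p(V\le t)\ge R\}$.

**Wasserstein Uncertainty Set.** For a metric $\mathsf d$ and $l\ge1$, let $\mathcal U(p)=\{q:W_l(p,q)\le R\}$. By duality (Gao and Kleywegt, 2023),
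$$\sigma_p(V)=\inf_{\theta\ge0}\{\theta R^l+pV^{[\theta]}\},\qquad V^{[\theta]}(x)=\max_y\{V(y)-\theta\,\mathsf d(x,y)^l\}.\tag{2}$$

Set $\omega=1$ for contamination and TV, and $\omega=2$ for Wasserstein.

Policies may be randomized and history dependent, and $\Pi$ denotes the stationary ones. After seeing the history and $a_t$, nature chooses the law $q_t\in\mathcal U(p_{s_ta_t})$ of $s_{t+1}$. For a cost $c:\mathcal S\times\mathcal A\to[0,1]$, define
$$J_T^\pi(c)=\sup_{s_0,\ \text{nature}}\mathbb E\Big[\frac1T\sum_{t<T}c(s_t,a_t)\Big],\qquad g^\pi(c)=\limsup_{T\to\infty}J_T^\pi(c).$$
The map $g^\pi$ is convex and 1-Lipschitz in $c$.

Let $\tau(P)$ be the least $t$ such that, for all $\pi\in\Pi$, any two rows of $P_\pi^t$ are within TV distance $1/2$.

**Assumption 1.** The learner knows an integer $H\ge 1$ such that

- $H\ge\min\{\tau(P^\circ),1/R\}$ for contamination and TV sets;
- $H\ge\sup_{P\in\mathcal P}\tau(P)$ for Wasserstein sets.

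In the first case $H=\lceil1/R\rceil$ is always valid. We replace $H$ by $\min\{H,\lceil1/R\rceil\}$, so that $RH\le2$.

In the second case, a finite $H$ exists whenever all chains $P_\pi$ are irreducible and aperiodic, as Satheesh et al. assume. Indeed, the sets of $(\pi,P)$ for which the rows of $P_\pi^t$ are at distance less than $1/2$ are open, increase with $t$, and cover the compact set $\Pi\times\mathcal P$.

Under Assumption 1 and for $\pi\in\Pi$, $g^\pi(c)$ equals the worst average cost over fixed kernels, which is their criterion (Remark 1 in Appendix B).

### 3.2 Robust Constrained Average Cost MDPs

Given known costs $c_0,\dots,c_I$ and thresholds $b_i\in[0,1]$, the problem is
$$g^\star=\inf_\pi\{g^\pi(c_0):\ g^\pi(c_i)\le b_i,\ i=1,\dots,I\}.\tag{3}$$
Let $g^\star_{\rm st}\ge g^\star$ be the infimum over $\Pi$. We assume that the problem under discussion is feasible.

**Definition 1.** A policy is an *$\epsilon$-solution at horizon $T$* if $J_T^\pi(c_0)\le g^\star+\epsilon$ and $J_T^\pi(c_i)\le b_i+\epsilon$ for all $i\ge1$. A policy $\pi\in\Pi$ is a *stationary $\epsilon$-solution* if $g^\pi(c_0)\le g^\star_{\rm st}+\epsilon$ and $g^\pi(c_i)\le b_i+\epsilon$ for all $i\ge1$.

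The second notion is the one used by Satheesh et al. The horizon is needed in the first because a policy with memory could otherwise postpone its learning until deployment, at no cost to its long-run average. Our horizon will not depend on $S$ or $A$.

## 4 Proposed Algorithm: Reweighting Actor with a Model-Based Critic

Choose $\eta=2^{-K}\in(\epsilon/(2C_0),\epsilon/C_0]$, where $C_0$ is a large absolute constant. Set $\Gamma=H/\eta$ and $\gamma=1-1/\Gamma$. Draw $n$ samples from each $p_{sa}$, and let $\hat p_{sa}$ be their empirical law. Write $\sigma_{sa}$ and $\hat\sigma_{sa}$ for the true and empirical support functions.

For a cost $c$, the critic is the unique solution of
$$Q_c(s,a)=c(s,a)+\gamma\hat\sigma_{sa}(V_c),\qquad V_c(s)=\min_{\nu\in\Pi_s}\nu Q_c(s,\cdot),\tag{4}$$
together with the gain estimate $\hat g_c=(1-\gamma)\min V_c$. The equations define a $\gamma$-contraction, and the values lie in $[0,\Gamma]$.

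In *control mode*, $\Pi_s=\Delta(\mathcal A)$. In *evaluation mode* for $\pi\in\Pi$, we take $\Pi_s=\{\pi(\cdot|s)\}$ and write $\hat g_c^\pi$.

The actor calls the critic only on sparse mixtures of the costs. For $\lambda\in\Delta(\{0,\dots,I\})$, let $c_\lambda=\sum_i\lambda_ic_i$. Put $m_k=4^k\lceil\log(4SA)\rceil$. Let $\mathcal N_k$ consist of the zero cost and all averages of $m_k$ of the $c_i$, with repetition allowed. The next lemma is Maurey's empirical method (Pisier, 1981).

**Lemma 1.** We have $\mathcal N_k\subseteq\mathcal N_{k+1}$ and $\log|\mathcal N_k|\le m_k\log(I+2)$. The average of $m_k$ costs drawn independently from $\lambda$ is within $2^{-k}$ of $c_\lambda$ with probability at least $7/8$.

**Algorithm 1 (policy with memory).** Start with uniform weights $\lambda_1$. In epoch $j=1,2,\dots$:

1. Repeat the draw of Lemma 1 until it gives $c^{(j)}\in\mathcal N_K$ with $\|c^{(j)}-c_{\lambda_j}\|\le\eta$.
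2. Run value iteration on (4) in control mode to obtain $\tilde Q$ with $\|\tilde Q-Q_{c^{(j)}}\|\le\eta$. Set $\tilde g_j=(1-\gamma)\min\tilde Q$.
3. Set $b_{j,i}=b_i$ for $i\ge1$. Let $b_{j,0}$ be the projection onto $[0,1]$ of
$$\Big(\tilde g_j-3\eta-\sum_{i\ge1}\lambda_{j,i}b_i\Big)\Big/\lambda_{j,0}.$$
4. Act greedily with respect to $\tilde Q$ for $H$ steps. Let $\ell_{j,i}$ be the average of $c_i$ over these steps, minus $b_{j,i}$.
5. Set $\lambda_{j+1,i}\propto\lambda_{j,i}\exp(\eta\ell_{j,i})$.

Step 3 supplies a lower bound on $g^\star$ that suffices for the current weights, so $g^\star$ itself is never computed. An epoch needs $O(1)$ draws in expectation and $O(\Gamma\log(\Gamma/\eta))$ sweeps of value iteration. Each support function is a linear program, so an epoch takes expected polynomial time.

**Algorithm 2 (stationary policy).** Return a minimizer of $\hat g^\pi_{c_0}$ over $\pi\in\Pi$, subject to $\hat g^\pi_{c_i}\le b_i+\eta$ for all $i\ge1$.

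Algorithm 2 solves a nonconvex program, and we make no claim about its running time.

## 5 Theoretical Analysis

For $\epsilon,\delta\in(0,1)$, let $\Lambda=\log(2SAH/(\epsilon\delta))$. For a large absolute constant $C_1$, define
$$n_{\rm mem}=\Big\lceil C_1\frac{H^\omega\Lambda^3\log(I+2)}{\epsilon^2}\Big\rceil,\qquad n_{\rm st}=\Big\lceil C_1\frac{SH^\omega\Lambda^3}{\epsilon^2}\Big\rceil.$$

A *play* is an $H$-step trajectory from any initial state, against any nature, in which $a_t\sim\nu_t$ and $\nu_t\in\Pi_{s_t}$ may depend on the history. Define the critic's error and the play's total action gap by
$$e_c(s,a)=|\sigma_{sa}(V_c)-\hat\sigma_{sa}(V_c)|,\qquad G_c=\mathbb E\sum_{t<H}\big[\nu_tQ_c(s_t,\cdot)-V_c(s_t)\big]\ge0.$$
Expectations over plays are taken with the data fixed.

**Lemma 2 (Uniform critic guarantee).** In control mode with $n=n_{\rm mem}$, the following hold with probability at least $1-\delta$, for all $c,c'\in\mathcal N_K$ and all plays:
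$$\text{(i)}\ \ \mathrm{sp}(V_{c'}-V_c)\le CH(\|c'-c\|+\eta),\qquad\text{(ii)}\ \ \mathbb E\sum_{t<H}e_c(s_t,a_t)\le H\eta+G_c.$$
In evaluation mode with $n=n_{\rm st}$, they hold with the same probability, simultaneously for all $\pi\in\Pi$ and all costs $c,c'$. The constant $C$ does not depend on $C_0$ or $C_1$.

**Theorem 1 (Policies with memory).** Under Assumption 1, take $n=n_{\rm mem}$. With probability at least $1-\delta$, Algorithm 1 is an $\epsilon$-solution at every horizon
$$T\ge T_0=H\lceil\log(I+2)/\eta^2\rceil.$$
In particular, it is $\epsilon$-feasible and $\epsilon$-optimal for (3). It uses $\tilde O(SAH^\omega/\epsilon^2)$ samples.

Restarting the actor every $T_0$ steps preserves the long-run guarantee, so it never needs to remember more than $T_0$ steps.

**Theorem 2 (Stationary policies).** Under Assumption 1, take $n=n_{\rm st}$. With probability at least $1-\delta$, Algorithm 2 returns a stationary $\epsilon$-solution. It uses $\tilde O(S^2AH^\omega/\epsilon^2)$ samples, for any $I$.

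Suppose that an optimal policy has a known slack $\zeta$ in every constraint. Lowering the thresholds by $\epsilon'=\min\{\epsilon,\zeta\}$ then leaves the optimal value unchanged. Either theorem, applied at accuracy $\epsilon'$, gives exact feasibility. Thus $\min\{\epsilon,\zeta\}^{-2}$ replaces the earlier $\epsilon^{-4}\zeta^{-2}$.

**Theorem 3 (Lower bounds).** There is an absolute constant $C$ such that the following holds for each of the three uncertainty models. Let $S\ge C$, $A\ge2$ and $H\ge4\log_2S$. Consider a learner that makes at most $N$ adaptive queries and succeeds with probability at least $2/3$ on every feasible instance satisfying Assumption 1.

(a) Suppose $\epsilon\le1/C$ and the learner must output an $\epsilon$-solution at a given horizon $T\le SAH/(C\epsilon^2)$. Then $N\ge SAH^\omega/(C\epsilon^2)$, even for $I=0$.

(b) Suppose $\epsilon\le1/(C\log^2S)$ and the learner must output a stationary $\epsilon$-solution. Then $N\ge S^2AH/(C\epsilon^2\log^3S)$, even for $I=1$.

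Part (a) covers the horizon $T_0$ whenever $\log(I+2)$ is at most a small constant times $SA$.

The proofs, given in the appendices, have three main steps.

- We write $V_c$ as a sum of increments along $\mathcal N_0,\dots,\mathcal N_K$. Level $k$ has log-cardinality of order $4^k$, up to logarithms. For contamination and TV, its increment has total variance of order $H^24^{-k}$ along a near-greedy play. The two factors cancel.
- The weights move by $O(\eta)$ per epoch, so a change of policy costs only $O(H\eta)$ by Lemma 2(i). The regret bound for exponential weights then controls every cost.
- For Theorem 3(b), the objective and the constraint have different worst-case kernels, which lead to a common set of states. A stationary policy cannot tell which route brought it there. This forces the learner to estimate TV distances for order $SA$ distributions, each on order $S$ points.

## 6 Conclusion

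Robust constrained average-cost MDPs can be learned from $\tilde O(\epsilon^{-2})$ samples without slackness or a performance-gap assumption. With memory, constraints add only logarithmic factors to the minimax rate. With stationary policies, a single constraint adds a factor of $S$.

Two questions remain open. For stationary policies under Wasserstein uncertainty, our upper and lower bounds differ by a factor of $H$. Also, our critic stores an empirical model, whereas that of Satheesh et al. is model-free, and we do not know whether a model-free method attains the same rates.

## References

- A. Agarwal, S. Kakade, L. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- J.-Y. Audibert, R. Munos, C. Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.
- M. Azar, R. Munos, H. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
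- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Z. Chen, S. Wang, N. Si (2025). Sample complexity of distributionally robust average-reward reinforcement learning. arXiv:2505.10007.
- Y. Freund, R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- S. Ganguly, A. Ghosh (2025). Provably efficient sample complexity for robust CMDP. arXiv:2511.07486.
- S. Ganguly et al. (2025). Efficient policy optimization in robust constrained MDPs with iteration complexity guarantees. arXiv:2505.19238.
- R. Gao, A. Kleywegt (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*
- J. Jiao, Y. Han, T. Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*.
- T. Kitamura, A. Ghosh, A. Ayoub, T. Chu, C. Szepesvári (2026). Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.
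- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- C. Lu, Z. Chen, N. Si (2026). Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727.
- S. Ma et al. (2025). Rectified robust policy optimization for model-uncertain constrained reinforcement learning without strong duality. arXiv:2508.17448.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- A. Satheesh, S. Sathish, S. Ganesh, K. Powell, V. Aggarwal (2025). Primal-only actor critic algorithm for robust constrained average cost MDPs. arXiv:2511.05758.
- N. Shimkin, A. Shwartz (1993). Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automatic Control*.
- S. Vaswani, L. Yang, C. Szepesvári (2022). Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270.
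- Y. Wang (2026). Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.
- Y. Wei, X. Li, L. Yang (2025). Near-optimal sample complexity bounds for constrained average-reward MDPs. arXiv:2509.16586.
- Y. Xu, W. Mondal, V. Aggarwal (2025). Finite-sample analysis of policy evaluation for robust average reward reinforcement learning. arXiv:2502.16816.
- Y. Yang, Y. Chen, Y. Chi (2026). Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
- T. Yu, Y. Tian, J. Zhang, S. Sra (2021). Provably efficient algorithms for multi-objective competitive RL. arXiv:2102.03192.

## Appendix A. Missing Proofs for Section 4

**Proof of Lemma 1.** Repeating each summand four times gives the inclusion. There are at most $(I+1)^{m_k}+1\le(I+2)^{m_k}$ elements. By Hoeffding's inequality and a union bound, the draw fails with probability at most $2SA\exp(-2m_k4^{-k})\le1/8$. ∎

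## Appendix B. Missing Lemmas and Proofs for Section 5: Upper Bounds

### B.1 Concentration

Let $\Phi$ be the following family of maps. It contains the identity. For TV it also contains $V\mapsto(\theta-V)_+$ for $\theta\in[0,\Gamma]$. For Wasserstein it also contains $V\mapsto V^{[\theta]}$ for $\theta\ge0$. Each map is 1-Lipschitz and sends $[0,\Gamma]^S$ into itself.

Call a pair $(V,V')$ *$\kappa$-regular* if, for all $(s,a)$ and all $f=\phi(V)-\phi'(V')$ with $\phi,\phi'\in\Phi$,
$$|(\hat p_{sa}-p_{sa})f|\le\sqrt{\kappa\min\{\mathrm{Var}_{p_{sa}}f,\ \mathrm{Var}_{\hat p_{sa}}f\}}+\kappa(\mathrm{sp}\,f+\eta).\tag{5}$$

**Lemma 3.** Each of the following holds with probability at least $1-\delta$.

(a) In control mode, $(V_c,V_{c'})$ is $4^kL/n$-regular for all $k\le K$ and $c,c'\in\mathcal N_k$, where $L=C(\Lambda\log(I+2)+\log n)$.

(b) Every pair of vectors in $[0,\Gamma]^S$ is $L/n$-regular, where $L=CS(\Lambda+\log n)$.

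**Proof.** Fix $(s,a)$, a vector $f$, and $x\ge1$. With probability at least $1-5e^{-x}$,
$$|(\hat p_{sa}-p_{sa})f|\le\sqrt{2xv/n}+3x\,\mathrm{sp}f/n$$
holds both for the true variance $v$ (Bernstein's inequality) and for the empirical variance $v$ (Audibert et al., 2009, Theorem 1).

Let $\xi=\eta/n$. Changing $f$ by at most $\xi$ changes the left side by at most $2\xi$, each standard deviation by at most $\xi$, and the span by at most $2\xi$. So if a class of vectors is independent of $\hat p_{sa}$ and has a $\xi$-cover of size $M$, then (5) holds at $(s,a)$ on the whole class with $\kappa=10x/n$, except with probability $5Me^{-x}$. Covering $[-\Gamma,\Gamma]^S$ and taking a union bound over $(s,a)$ proves (b).

For (a), let $V_c^z$ solve (4) with the entry $Q_c(s,a)$ replaced by a constant $z\in[0,\Gamma]$. This vector is independent of $\hat p_{sa}$. It is 1-Lipschitz in $z$ by contraction, and it equals $V_c$ when $z=Q_c(s,a)$.

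For fixed $V$, the non-identity transforms of $V$ are ordered coordinatewise. Two comparable vectors whose coordinate sums differ by at most $\xi'$ are within $\xi'$ of each other. Hence $\{\phi(V):\phi\in\Phi\}$ has a $\xi'$-cover of size $S\Gamma/\xi'+2$.

Taking a grid in $z$, we see that the class
$$\{\phi(V_c^z)-\phi'(V_{c'}^{z'}):\ c,c'\in\mathcal N_k,\ z,z'\in[0,\Gamma],\ \phi,\phi'\in\Phi\}$$
has a $\xi$-cover of size $|\mathcal N_k|^2(CS\Gamma/\xi)^4$. Lemma 1 and a union bound over $k,s,a$ prove (a). ∎

### B.2 Differences of value functions

Fix a mode and two costs with $\|c'-c\|\le u$. Put $f=V_{c'}-V_c$ and $F=Q_{c'}-Q_c$. Contraction gives $\|f\|\le\Gamma u$, so (4) yields
$$\big|F(s,a)-[\hat\sigma_{sa}(V_{c'})-\hat\sigma_{sa}(V_c)]\big|\le2u.\tag{6}$$
For every $\nu\in\Pi_s$,
$$f(s)\le\nu F(s,\cdot)+[\nu Q_c(s,\cdot)-V_c(s)].\tag{7}$$
A minimizer for $Q_c$ has $f(s)\le\nu F(s,\cdot)$, and a minimizer for $Q_{c'}$ has the reverse inequality. By convexity of $\Pi_s$, there is a stationary policy $\bar\nu$ with $\bar\nu_s\in\Pi_s$ and
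$$f(s)=\bar\nu_sF(s,\cdot)\quad\text{for all }s.\tag{8}$$
Finally, if $\tau(P)\le H$, then $\mathrm{sp}(P_{\bar\nu}^Hf)\le\frac12\mathrm{sp}f$. Hence
$$\mathrm{sp}f\le4\|f-P_{\bar\nu}^Hf\|.\tag{9}$$

**Lemma 4 (Contamination and TV).** Suppose $u\ge\eta$ and $(V_{c'},V_c)$ is $\kappa$-regular with $\kappa H\le10^{-4}$. Then $\mathrm{sp}f\lesssim Hu$, and every play satisfies
$$\mathbb E\sum_{t<H}\mathrm{Var}_{p_{s_ta_t}}f\lesssim Hu(Hu+G_c).$$

**Proof.** Let $D=\mathrm{sp}f+u$ and $v(s,a)=\mathrm{Var}_{p_{sa}}f$.

*Step 1: a one-step bound.* Both kinds of uncertainty set lie within TV distance $R$ of their center. The bracket in (6) lies between $q_1f$ and $q_2f$ for some $q_1,q_2\in\mathcal U(\hat p_{sa})$, so it is within $RD$ of $\hat p_{sa}f$. By (5), every $q\in\mathcal U(p_{sa})$ therefore satisfies
$$|F(s,a)-qf|\le z(s,a):=2u+(2R+\kappa)D+\sqrt{\kappa v(s,a)}.\tag{10}$$
Also,
$$v(s,a)\le p_{sa}(f-qf)^2\le\mathrm{Var}_qf+RD^2.\tag{11}$$

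*Step 2: total variance.* Consider a play in which $f(s_t)\le\nu_tF(s_t,\cdot)+Y_t$, where $Y_t\ge0$ is determined before $a_t$ is drawn. Write $\Sigma=\mathbb E\sum_{t<H}v(s_t,a_t)$ and $Y=\mathbb E\sum_{t<H}Y_t$.

Let $\bar f=f-\min f\in[0,D]^S$, and let $\mathbb E_t$ condition on everything before $a_t$. By (10), $\mathbb E_t\bar f(s_{t+1})\ge\bar f(s_t)-Z_t$ with $Z_t=Y_t+\nu_tz(s_t,\cdot)\ge0$. Thus
$$\mathbb E_t\mathrm{Var}_{q_t}f\le\mathbb E_t\bar f(s_{t+1})^2-(\mathbb E_t\bar f(s_{t+1}))^2\le\mathbb E_t\bar f(s_{t+1})^2-\bar f(s_t)^2+2DZ_t.$$
Sum over $t$, and use (11), $RH\le2$ and Cauchy–Schwarz:
$$\Sigma\le3D^2+2D\big(2Hu+5D+\sqrt{\kappa H\Sigma}+Y\big).$$
Since $2D\sqrt{\kappa H\Sigma}\le\Sigma/2+2D^2$, we obtain
$$\Sigma\le30D^2+8DHu+4DY.\tag{12}$$

*Step 3: the span when $RH>1/64$.* By the formulas of Section 3.1, $\psi(V)=\hat\sigma_{sa}(V)-R\max V$ is monotone and satisfies $\psi(V+t)=\psi(V)+(1-R)t$ for constants $t$. So $\psi(V_{c'})-\psi(V_c)\in(1-R)[\min f,\max f]$. The term $R\max V$ does not depend on $(s,a)$. Equations (4) and (8) then give $\mathrm{sp}f\le2u+(1-R)\,\mathrm{sp}f$. Hence $D\le129Hu$.

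*Step 4: the span when $RH\le1/64$.* Here $\tau(P^\circ)\le H$ by Assumption 1. We may assume $D\ge Hu$. Run $\bar\nu$ under $P^\circ$ from any state. By (8), inequality (12) applies with $Y=0$, so $\Sigma\le38D^2$. Telescoping (8) and (10) gives
$$\|f-(P^\circ_{\bar\nu})^Hf\|\le2Hu+\big(2RH+\kappa H+\sqrt{38\kappa H}\big)D\le2Hu+D/8.$$
By (9), $D\le u+8Hu+D/2$, so $D\le18Hu$.

Thus $D\lesssim Hu$ in both cases. For an arbitrary play, (7) lets us take $Y=G_c$ in (12), which proves the variance bound. ∎

**Lemma 5 (Wasserstein).** We have $\mathrm{sp}f\le4H(2u+\|e_c\|+\|e_{c'}\|)$.

**Proof.** The difference $\sigma_{sa}(V_{c'})-\sigma_{sa}(V_c)$ lies between $q_1f$ and $q_2f$, where $q_1,q_2$ are the two maximizers. By convexity, it equals $P_{sa}f$ for some $P_{sa}\in\mathcal U(p_{sa})$. Then (6) and (8) give $\|f-P_{\bar\nu}f\|\le2u+\|e_c\|+\|e_{c'}\|$. Telescope over $H$ steps and apply (9). ∎

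### B.3 Proof of Lemma 2

Work on the event of Lemma 3(a) in control mode and of Lemma 3(b) in evaluation mode. Set
$$u_k=2^{-k},\qquad\kappa_k=4^kL/n,\qquad\chi=\sqrt{H^\omega L/n}.$$
Since $K\lesssim\Lambda$, a large enough $C_1$ makes $K\chi/\eta$ smaller than any prescribed absolute constant. In particular, $\kappa_KH\le10^{-4}$.

Given $c$, choose costs $c^0=0,c^1,\dots,c^K=c$ with $\|c^k-c\|\le u_k$. In control mode, Lemma 1 lets us take $c^k\in\mathcal N_k$. In evaluation mode, take $c^k=c$ for $k\ge1$.

Write $V^k=V_{c^k}$ and $f_k=V^k-V^{k-1}$. Then $V^0=0$, and $(V^j,V^k)$ is $\kappa_k$-regular whenever $j\le k$.

**Contamination and TV.** Part (i) follows from Lemma 4. For (ii), apply Lemma 4 to $V^k-V_c$ and $V^{k-1}-V_c$, and use $\mathrm{Var}(X-X')\le2\mathrm{Var}X+2\mathrm{Var}X'$. This gives
$$\mathrm{sp}f_k\lesssim Hu_k,\qquad\mathbb E\sum_{t<H}\mathrm{Var}_{p_{s_ta_t}}f_k\lesssim Hu_k(Hu_k+G_c).$$
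Here $\kappa_k=\chi^2/(Hu_k^2)$, so $\kappa_kHu_k\le\chi^2/\eta\le\chi$. By (5) and Cauchy–Schwarz,
$$\mathbb E\sum_{t<H}|(\hat p_{s_ta_t}-p_{s_ta_t})V_c|\lesssim\sum_{k=1}^K\Big(\chi\sqrt{H(H+G_c/u_k)}+H\chi\Big)\lesssim\frac{K\chi}{\eta}(H\eta+G_c).\tag{13}$$
This proves (ii) for contamination, where $e_c(s,a)\le|(\hat p_{sa}-p_{sa})V_c|$.

For TV, put $w_r(V)=(\theta_r(V)-V)_+$. Substituting each minimizer of (1) into the other problem gives
$$e_c(s,a)\le|(\hat p_{sa}-p_{sa})V_c|+\max_{r\in\{p_{sa},\hat p_{sa}\}}|(\hat p_{sa}-p_{sa})w_r(V_c)|.$$
Fix $r$ and let $w_k=w_r(V^k)-w_r(V^{k-1})$. Quantiles are monotone and commute with adding constants. So $\theta_r(V^k)-\theta_r(V^{k-1})\in[\min f_k,\max f_k]$, and hence $\|w_k\|\le\mathrm{sp}f_k$.

Moreover, $w_k$ vanishes outside a set of $r$-mass at most $2R$. Therefore $\mathrm{Var}_rw_k\lesssim RH^2u_k^2$, and (5) gives
$$|(\hat p_{sa}-p_{sa})w_k|\lesssim\chi\sqrt{RH}+\chi\lesssim\chi.$$
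Since $w_r(0)=0$, the additional term is $O(K\chi)$ at every $(s,a)$. Together with (13), this proves (ii).

**Wasserstein.** Let $E=\max_k\|e_{c^k}\|$. Lemma 5 gives $\mathrm{sp}f_k\lesssim H(u_k+E)$. The map $V\mapsto V^{[\theta]}$ sends $0$ to $0$ and does not increase the span of a difference. By (2), (5) and $\sqrt{\kappa_k}=\chi/(Hu_k)\le1$,
$$E\le\sum_{k=1}^K\max_{s,a}\sup_\theta\big|(\hat p_{sa}-p_{sa})\big((V^k)^{[\theta]}-(V^{k-1})^{[\theta]}\big)\big|\le\sum_{k=1}^K2\sqrt{\kappa_k}(\mathrm{sp}f_k+\eta)\lesssim K\chi+\frac{\chi}{\eta}E.$$
For small enough $K\chi/\eta$, this gives $E\le\eta/2+E/2$. Hence $\|e_c\|\le\eta$ for every cost under consideration, which implies (ii). Lemma 5 then implies (i). ∎

### B.4 Proofs of Theorems 1 and 2

**Lemma 6.** On the event of Lemma 2, every play satisfies
$$X:=\mathbb E\Big[\sum_{t<H}c(s_t,a_t)+V_c(s_H)-V_c(s_0)\Big]\le H(\hat g_c+C\eta)+2G_c.$$
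If nature uses a fixed kernel whose rows maximize $qV_c$, then $X\ge H(\hat g_c-\eta)$. Consequently, $g^\pi(c)\ge\hat g_c-\eta$ for every policy whose action distributions lie in the sets $\Pi_s$.

**Proof.** Lemma 2(i) with $c'=0$ gives $\mathrm{sp}V_c\le CH$. So $(1-\gamma)\hat\sigma_{sa}(V_c)\in[\hat g_c,\hat g_c+C\eta]$. By (4),
$$c(s,a)+\hat\sigma_{sa}(V_c)-Q_c(s,a)\in[\hat g_c,\hat g_c+C\eta].$$
Every nature satisfies $q_tV_c\le\hat\sigma_{s_ta_t}(V_c)+e_c(s_t,a_t)$. Summing over $t$ gives
$$X\le H(\hat g_c+C\eta)+G_c+\mathbb E\sum_{t<H}e_c(s_t,a_t).$$
The maximizing nature satisfies $q_tV_c\ge\hat\sigma_{s_ta_t}(V_c)-e_c(s_t,a_t)$, which gives
$$X\ge H\hat g_c+G_c-\mathbb E\sum_{t<H}e_c(s_t,a_t).$$
Apply Lemma 2(ii) to both bounds. For the last claim, sum the lower bound over consecutive blocks of $H$ steps, conditioning on the history before each block. The terms in $V_c$ telescope. ∎

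**Remark 1.** Take $\hat p=p$ in evaluation mode, so that regularity holds trivially. By Lemma 6, a fixed kernel attains $g^\pi(c)$ up to $O(\eta)$ from every initial state. Letting $\eta\to0$ shows that fixed and adaptive natures give the same worst-case average cost for $\pi\in\Pi$.

**Proof of Theorem 1.** Work on the event of Lemma 2. Write $\hat g_j=\hat g_{c^{(j)}}$, so that $|\tilde g_j-\hat g_j|\le\eta$.

*Step 1: the thresholds.* For every feasible $\pi$, Lemma 6 and the convexity of $g^\pi$ give
$$\tilde g_j\le g^\pi(c^{(j)})+2\eta\le g^\pi(c_{\lambda_j})+3\eta\le\lambda_{j,0}\,g^\pi(c_0)+\sum_{i\ge1}\lambda_{j,i}b_i+3\eta.$$
So the number projected in step 3 of Algorithm 1 is at most $g^\star\le1$. It follows that
$$b_{j,0}\le g^\star,\qquad\sum_{i\ge0}\lambda_{j,i}b_{j,i}\ge\tilde g_j-3\eta\ge\hat g_j-4\eta.\tag{14}$$

*Step 2: the weighted losses.* Let $x_j$ be the first state of epoch $j$. Let $\bar V_j$ be $V_{c^{(j)}}$ shifted to vanish at a fixed state. Greedy actions for $\tilde Q$ have gap at most $2\eta$. Apply Lemma 6 conditionally on the past and on $c^{(j)}$, and use (14):
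$$\mathbb E\langle\lambda_j,\ell_j\rangle\le C\eta+\frac1H\,\mathbb E\big[\bar V_j(x_j)-\bar V_j(x_{j+1})\big].$$
Since $|\ell_{j,i}|\le1$, we have $\|\lambda_{j+1}-\lambda_j\|_1\le e^{2\eta}-1\le4\eta$. Thus $\|c^{(j+1)}-c^{(j)}\|\le6\eta$. Lemma 2(i) gives $\|\bar V_{j+1}-\bar V_j\|\le CH\eta$ and $\|\bar V_j\|\le CH$. Summing over $J$ epochs,
$$\mathbb E\sum_{j\le J}\langle\lambda_j,\ell_j\rangle\le CJ\eta+C.\tag{15}$$

*Step 3: the individual costs.* Hoeffding's lemma gives $\log\sum_i\lambda_{j,i}e^{\eta\ell_{j,i}}\le\eta\langle\lambda_j,\ell_j\rangle+\eta^2/2$. The left sides sum to $\log\big(\frac1{I+1}\sum_i\exp(\eta\sum_{j\le J}\ell_{j,i})\big)$. So for every $i$,
$$\sum_{j\le J}\ell_{j,i}\le\sum_{j\le J}\langle\lambda_j,\ell_j\rangle+\frac{\log(I+1)}\eta+\frac{J\eta}2.$$
For $T\ge T_0$, take $J=\lfloor T/H\rfloor\ge\log(I+2)/\eta^2$. With (15), we obtain $\frac1J\mathbb E\sum_{j\le J}\ell_{j,i}\le C\eta$. The last incomplete epoch adds at most $H/T\le\eta$ to an average cost.

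By (14), the expected averages are at most $g^\star+C\eta$ for $i=0$ and $b_i+C\eta$ for $i\ge1$, for every nature and initial state. This $C$ does not depend on $C_0$, so we may take $C_0\ge C$. ∎

**Proof of Theorem 2.** In evaluation mode $G_c=0$. Summing Lemma 6 over blocks gives
$$\hat g_c^\pi-\eta\le g^\pi(c)\le\hat g_c^\pi+C\eta\qquad\text{for all }\pi\in\Pi\text{ and all }c.$$
So every feasible stationary policy is feasible for Algorithm 2. The minimum is attained because $\hat g^\pi_c$ is continuous in $\pi$. The minimizer $\hat\pi$ satisfies $g^{\hat\pi}(c_i)\le b_i+(C+1)\eta$ for $i\ge1$ and $g^{\hat\pi}(c_0)\le g^\star_{\rm st}+(C+1)\eta$. Take $C_0\ge C+1$. ∎

## Appendix C. Missing Proofs for Section 5: Lower Bounds

The notation introduced here is local to this appendix.

### C.1 A common construction

Let $h=1/H$, $\rho=1-2h$ and $d=2^k\in(S/10,S/5]$. The assumptions give $h\le1/8$ and $\rho^k\ge1/2$. Put
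$$\alpha=\frac{\rho}{2+\rho}\ge\frac14,\qquad w=\frac1{h(2+\rho)}\ge\frac1{3h}.$$

Both proofs use a base kernel $B$ with the following parts.

- The state $z$ is absorbing.
- The state $x_0$ stays put with probability $1-h$. Otherwise it moves to the root of a complete binary tree with $d$ leaves.
- At an internal node, action 1 moves left and every other action moves right.
- An *arm* is a pair (leaf, action). There are $M=dA$ arms, whose rows are specified later.

Unused states move to $z$, and unspecified costs are zero. Each construction uses at most $4d+2\le S$ states.

Take $R=h$ and
$$P^\circ=\frac{\rho B+h\delta_z}{1-h}\ \ \text{(contamination)},\qquad P^\circ=\rho B+2h\delta_z\ \ \text{(TV)}.$$
Assumption 1 holds, and $P^x=\rho B+h\delta_z+h\delta_x$ belongs to $\mathcal P$ for every state $x$.

For $\pi\in\Pi$, let $W$ be the $\rho$-discounted value of a cost $c$ under $B$. Since $W(z)=0=\min W$, both models have $\sigma_{sa}(W)=\rho B_{sa}W+h\max W$. Thus $\sum_a\pi(a|s)[c(s,a)+\sigma_{sa}(W)]=W(s)+h\max W$, and telescoping gives
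$$g^\pi(c)=h\max W.\tag{16}$$
We will also use the following identity. A state with constant cost $\bar c$ that exits with probability $h$ to a distribution $p$, and otherwise stays put, has value $\bar c\,w+\alpha\,pW$.

### C.2 Proof of Theorem 3(a)

Give each leaf $y$ a twin $y'$ that moves to $z$. The cost is 1 at $x_0$ and at the leaves. In the null instance, each arm moves to its leaf's twin with probability $h$ and otherwise stays put. In instance $m$, this probability is $h(1+\beta)$ for arm $m$, where $\beta=512\epsilon\le1$.

*Step 1: the optimal cost.* In the null instance all policies have the same value $W^0$. It equals $w$ at the leaves and is largest at $x_0$. Put $g^0=hW^0(x_0)$.

In instance $m$, consider the policy that goes to arm $m$ and plays it. Its value $W$ equals $1/(h(2+\rho+\rho\beta))\le w-\alpha\beta/(4h)$ at that leaf, and is again largest at $x_0$. Hence
$$hW(x_0)\le g^0-\alpha\rho^k\cdot\alpha\beta/4\le g^0-\alpha\beta/32.$$
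By (16), this bounds $g^\star$ for contamination and TV.

For Wasserstein, define $P^\circ$ from $P^{x_0}$ by moving mass $1/4$ from $y$ to $y'$ in each arm row at $y$. This is possible because that row has mass at least $9/16$ on $y$. Let $R^l=1/4$ and $\mathsf d(y,y')=1$, and put all other distinct states at distance $(H/\epsilon)^{1/l}$. Then $P^{x_0}\in\mathcal P$.

Nature can move at most $h\epsilon/4$ mass between states that are not twins. Every row of every kernel in $\mathcal P$ therefore has mass at least $3h/4$ on each of $z$ and $x_0$, which gives Assumption 1.

A move between twins increases $W$ only in the direction $y'\to y$. It is available only in the arm rows at $y$, and it carries mass at most $1/4$. Since $\mathrm{sp}W\le H$, we get $\sigma_{sa}(W)\le P^{x_0}_{sa}W+\epsilon$. So in all three models,
$$g^\star\le g^0-\alpha\beta/32+\epsilon.\tag{17}$$

*Step 2: a solution plays the special arm.* Run the learner's output for $T$ steps from $x_0$ under $P^{x_0}$, and let $T_m$ count the plays of arm $m$. In instance $m$,
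$$c(s,a)+P^{x_0}_{sa}W^0=W^0(s)+g^0-\alpha\beta\,\mathbf 1\{(s,a)=m\}.$$
Since $W^0$ is largest at $x_0$, the expected average cost is at least $g^0-\alpha\beta\,\mathbb E[T_m/T]$. By (17), an $\epsilon$-solution has $\mathbb E[T_m/T]\ge1/32-2\epsilon/(\alpha\beta)\ge1/64$. Including the learner's success probability, $\mathbb E_m[T_m/T]\ge1/96$.

*Step 3: information.* Compare the null instance with instance $m$. Only the row of arm $m$ changes, and it changes by $O(h\beta)$ at $y$ and $y'$. Bound KL divergence by $\chi^2$ divergence.

A deployment step at arm $m$ contributes $O(h\beta^2)$, and so does a nominal sample for contamination or TV. A nominal Wasserstein sample contributes $O(h^2\beta^2)$, because both $y$ and $y'$ have mass at least $1/4$.

By the chain rule, the divergences from the null law of the whole transcript to its laws in the $M$ instances sum to at most $C\beta^2(Nh^\omega+Th)$. Also, $\sum_mT_m\le T$. The inequalities of Pinsker and Jensen give
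$$\frac1{96}\le\frac1M+\sqrt{\frac{C\beta^2(Nh^\omega+Th)}{M}}.$$
For large $S$, this implies $N/H^\omega+T/H\gtrsim SA/\epsilon^2$, which proves (a). ∎

### C.3 Proof of Theorem 3(b)

A TV ball is a Wasserstein ball for the discrete metric. In our TV instances, every admissible row has mass at least $h$ on $z$, so the Wasserstein form of Assumption 1 holds too. It therefore suffices to treat contamination and TV.

Add $2d$ terminal states $(j,\pm)$, $j\le d$, which are absorbing under $B$. At a terminal, action 1 has costs $(c_0,c_1)=(\frac12,0)$, and every other action has costs $(0,\frac12)$.

Add a state $x_1$ that exits with probability $h$ to the uniform distribution $U$ on terminals, and otherwise stays put. Let $c_i=1$ at $x_i$ for $i=0,1$.

Arm $m$ stays put with probability $1-h$, and otherwise exits to the distribution
$$p_m(j,\pm)=\frac{1\pm\beta\theta^m_j}{2d},\qquad\theta^m\in[-1,1]^d,\qquad\beta=2400k^2\epsilon.$$
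The assumption on $\epsilon$ ensures $\beta^2\le1/8$. Write $t_m=\mathrm{TV}(p_m,U)=\frac\beta{2d}\sum_j|\theta_j^m|$.

*Step 1: a solution finds an arm far from uniform.* For $\pi\in\Pi$, let $v(x)=\pi(1|x)$ on terminals. Let $\mu_m$ be the probability that, starting from the root under $B$, the policy reaches the leaf of arm $m$ and first selects its action.

For cost $c_i$, the state $x_i$ has value at least $w$, and every other state has value at most $1/(4h)$. By (16),
$$g^\pi(c_0)=hw+a_0\sum_m\mu_m\,p_mv,\qquad g^\pi(c_1)=hw+a_1(1-Uv),$$
where $a_0=\alpha^2\rho^k/4\ge1/128$ and $a_1=\alpha/4\ge1/16$. Set $b_1=hw+a_1/2$.

For any arm $m^*$, consider the policy that selects $m^*$ and has $v=1$ on a less likely member of each pair under $p_{m^*}$, and $v=0$ on the other member. It is feasible, so $g^\star_{\rm st}\le hw+a_0(\frac12-t_{m^*})$.

A stationary $\epsilon$-solution therefore satisfies $Uv\ge\frac12-16\epsilon$ and $\sum_m\mu_mp_mv\le\frac12-t_{m^*}+128\epsilon$. Since $p_mv\ge Uv-t_m$,
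$$\sum_m\mu_m(t_{m^*}-t_m)\le144\epsilon.\tag{18}$$

*Step 2: two priors.* Let $Z$ be uniform on $\{0,\dots,2k-1\}$. For $b\in\{0,1\}$, let $\nu_b$ be the law of $\sin(\pi(Z+b/2)/k)$. Both grids integrate trigonometric polynomials of degree less than $2k$ exactly. So the moments $\mathsf m_{b,i}$ of $\nu_0$ and $\nu_1$ agree for $i<2k$. Summing the sines gives
$$\mathbb E_{\nu_1}|\theta|-\mathbb E_{\nu_0}|\theta|=\frac1k\Big(\csc\frac\pi{2k}-\cot\frac\pi{2k}\Big)=\frac1k\tan\frac\pi{4k}\ge\frac3{4k^2}.$$

An arm has *type $b$* if its vector $\theta$ is drawn from $\nu_b^{\otimes d}$ conditioned on
$$\Big|\frac1d\sum_j|\theta_j|-\mathbb E_{\nu_b}|\theta|\Big|\le\frac1{4k^2}.$$
By Hoeffding's inequality, the conditioning removes probability at most $2e^{-d/(8k^4)}\le0.01$ for large $S$.

If arm $m^*$ has type 1 and all other arms have type 0, then $t_{m^*}-t_m\ge\beta/(8k^2)=300\epsilon$ for $m\ne m^*$. By (18), every stationary $\epsilon$-solution then has $\mu_{m^*}>1/2$.

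*Step 3: the types are hard to distinguish.* Put $r=\lfloor k/(8\beta^2)\rfloor\ge k$ and $n_0=\lfloor dr/(12h)\rfloor$. We show that the laws of the first $n_0$ nominal samples from an arm under the two types are within TV distance $1/10$.

First omit the conditioning. Draw $\theta\sim\nu_b$, and then draw $r$ independent signs $\xi_1,\dots,\xi_r$ with mean $\beta\theta$. Their density relative to fair signs is
$$L_b(\xi)=\sum_{E\subseteq\{1,\dots,r\}}\beta^{|E|}\,\mathsf m_{b,|E|}\prod_{i\in E}\xi_i.$$
By orthogonality and moment matching, under fair signs,
$$\mathbb E(L_1-L_0)^2\le4\sum_{i\ge2k}\binom ri\beta^{2i}\le4\sum_{i\ge2k}\Big(\frac{er\beta^2}{i}\Big)^i\le4\sum_{i\ge2k}4^{-i}\le\frac{16}{d^4}.$$
So the TV distance is at most $2/d^2$ for one pair of terminals, and at most $2/d$ for all $d$ pairs together.

Samples from the arm can be generated in two stages. First draw a label: the current leaf, $z$, or a pair index $j$. Its law does not depend on $\theta$, and each $j$ has probability at most $h/d$. If the label is $j$, reveal the next sign for that pair.

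The probability that some $j$ occurs at least $r$ times among $n_0$ labels is at most
$$d\binom{n_0}{r}(h/d)^r\le d(e/12)^r\le1/d.$$
Otherwise the samples are determined by the labels and the first $r$ signs of each pair. Restoring the conditioning, the TV distance is at most $3/d+0.02\le1/10$.

*Step 4: adaptive queries.* Suppose $N\le Mn_0/10$. Let $\mathcal E_m$ be the event that the learner queries arm $m$ more than $n_0$ times or outputs a policy with $\mu_m>1/2$. At most $1+M/10$ of these events occur in any run.

So when all arms independently have type 0, some $m$ has $\Pr(\mathcal E_m)\le1/M+1/10$. This event is determined by the learner's coins, the sample sequences of the other state-action pairs, and the first $n_0$ samples of arm $m$.

By Step 3, changing arm $m$ to type 1 leaves $\Pr(\mathcal E_m)\le1/M+1/5<2/3$. By Step 2, success implies $\mathcal E_m$ on every instance in the support of this prior, which is a contradiction. Therefore
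$$N>\frac{Mn_0}{10}\gtrsim\frac{d^2AHk}{\beta^2}\gtrsim\frac{S^2AH}{\epsilon^2\log^3S}.\qquad∎$$
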